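\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Self-triggered coordination with ternary controllers in nearly minimal time with logarithmically many polls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns practical consensus of single integrators with ternary controls on a fixed connected undirected graph, when the agents can only poll the relative states of their neighbors. For accuracy $\eps$, De Persis and Frasca proved convergence in time $O(1/\eps)$ with $O(1/\eps^2)$ polls per agent. We design a self-triggered protocol which stops in the same target set, uses no messages and no global information, and tolerates bounded clock drift and sufficiently fine quantization. For a fixed graph and initial spread $\bar W$, as $\eps\to0$ it takes time $\bar W/2+o(1)$ and $O(\log(1/\eps))$ polls. With a second tuning it takes time $O(\bar W+\eps)$ and $O(\log(2+\bar W/\eps))$ polls, uniformly over initial conditions. The constants depend on the graph and are large. The time $\bar W/2$ is asymptotically minimal. If the clocks may drift, the number of polls has optimal order among deterministic protocols which keep the state in the target set, and no fixed polling schedule achieves either pair of bounds.
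\end{abstract}

\section{Introduction}

When a network is controlled through sampled measurements, the time needed to complete a task competes with the number of measurements spent on it. A self-triggered agent manages this balance by itself, using what it has measured to plan when to measure again. De Persis and Frasca~\cite{DF} showed that consensus can be approached in this way with very limited means. Their agents apply controls in $\{-1,0,+1\}$, poll the relative states of their neighbors, and know nothing about the rest of the network.

The main theorem of~\cite{DF} states that their Protocol~A stops in finite time at a point where every local disagreement is below a threshold $\eps$. If $\bar W$ is the spread of the initial states, the accompanying estimates are $O(\bar W^2/\eps)$ for the time and $O(\bar W^2/\eps^2)$ for the number of polls. We ask how small these two costs can be made simultaneously.

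\subsection*{Statement and summary of contributions}

In Section~\ref{sec:model} we give a protocol with the same control values, type of measurements and target set as Protocol~A. It converges in finite time on every connected undirected graph, with a guaranteed interval between polls. The clock rates may vary arbitrarily in $[1,2]$, and the readings of an agent of degree $d_i$ may be quantized with error up to $\eps/(6d_i)$. Two tunings, neither of which uses the graph or the initial condition, give the following time $T$ and number $C$ of polls per agent on each fixed graph:
\begin{itemize}
\item $T\le \bar W/2+O(1/\log(1/\eps))$ and $C=O(\log(1/\eps))$, as $\eps\to0$ with $\bar W$ fixed;
\item $T=O(\bar W+\eps)$ and $C=O(\log(2+\bar W/\eps))$, uniformly in $\bar W$ and $\eps$.
\end{itemize}

Section~\ref{sec:lower} shows that these estimates are sharp for deterministic protocols which keep the state in the target set. Any such protocol needs time $\bar W/2-O(\eps)$. Under arbitrarily small clock drift it needs $\Omega(\log(\bar W/\eps))$ polls in the worst case, even if it is centralized. Under drift, adapting the polling times is also necessary: a fixed schedule which guarantees time $O(\bar W+\eps)$ needs $\Omega(\log^2(\bar W/\eps))$ polls.

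The main obstacle is that an agent which sees little motion faces two possibilities. Distant agents may still be traveling, in which case it should poll rarely. Or the whole network may be near consensus, in which case logarithmically many corrections must fit into a short time. We let each agent repeat the motion it observes, with a much smaller amplitude. These \emph{echoes} are weak enough to preserve convergence. Yet they decay only exponentially with graph distance, and so they separate the two situations.

\subsection*{Literature review}

The scheme of~\cite{DF} has been extended to jamming~\cite{STD}, noisy channels~\cite{Shi} and misbehaving agents~\cite{MWI}; see~\cite{NGC} for a survey of triggered consensus. With continuous measurements, the sign controller reaches consensus in the minimal time $\bar W/2$~\cite{Cor}.

The closest work on costs is that of Sawant, Chakraborty and Pal~\cite{SCP}. With controls in $[-1,1]$, they bring all local disagreements to at most $\eps$ within time $\bar W$. Their protocol, like Protocol~A, takes $\Omega(\bar W/\eps)$ samples on a path with three nodes, as we check below. Their optimality statement concerns deadlines that are independent of the graph. It does not apply here, because our time bounds depend on the number of agents. Wakaiki~\cite{Wak} obtains exponential convergence with inter-event times bounded away from zero, and hence logarithmically many samples. His controls are not ternary, his agents exchange messages, and his design uses information on the Laplacian and on the initial condition.

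Several of our ingredients are borrowed. The Lyapunov function and the safe length of a move come from~\cite{DF}. Moving during only part of a sampling period is pulse width modulation, which Meng \emph{et al.}~\cite{Meng} used to obtain asymptotic consensus with arbitrarily long periods. Signaling through motion is known in distributed robotics~\cite{DDPS}, and geometrically growing waiting times are the usual back-off device. Hitting times serve as potentials in~\cite{CTW}. Our lower bound limits the contraction achievable in one step, as is customary in approximate agreement~\cite{FNS}. To our knowledge, the echo rule and the simultaneous bounds it yields are new.

\paragraph*{Notation}
We write $\ln^+y=\max\{\ln y,0\}$ and $W(x)=\max_ix_i-\min_ix_i$, and we set $\sign(0)=1$. The letter $c$ denotes absolute positive constants which may change from line to line. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the graph and on parameters which are held fixed.

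\section{System definition and main result}\label{sec:model}

Let $G=(I,E)$ be a connected undirected graph with $n\ge2$ nodes, diameter $D$ and Laplacian $L$. Node $i$ has neighbor set $\N_i$ and degree $d_i$, and $\dmax$ is the largest degree. The agents obey
\[
\dot x_i=u_i\in\{-1,0,+1\},\qquad x(0)=\bar x,
\]
and we put $\bar W=W(\bar x)$ and $z_i=\frac1{d_i}\sum_{j\in\N_i}(x_j-x_i)$. Note that $|\dot z_i|\le2$. Given $\eps>0$, the target set is that of~\cite{DF}:
\[
\E=\Big\{x\in\mathbb R^n:\Big|\sum_{j\in\N_i}(x_j-x_i)\Big|<\eps\ \ \forall i\in I\Big\}=\{x:\|Lx\|_\infty<\eps\}.
\]

Agent $i$ has a clock $\theta_i(t)=\int_0^tR_i$, where $R_i$ is an unknown measurable function with values in $[1,2]$. A \emph{poll} by $i$ returns, for each $j\in\N_i$, the reading $q_i(x_j-x_i)$. Here $q_i$ is a fixed map such that
\[
|q_i(y)-y|\le\delta_i:=\frac{\eps}{6d_i}\qquad\forall y\in\mathbb R .
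\]
Exact clocks and exact readings give the setting of~\cite[Theorem~1]{DF}.

The protocol uses the constants
\[
K=2^8,\qquad B=2^{21},\qquad \mu_i=\frac1{Bd_i},
\]
and two design parameters $h_0\ge K\eps$ and $\eta\in[0,1/12]$. Let $h(t)=h_0+\eta t$. For $s>0$ and $H\ge K\eps$, define
\begin{equation}\label{eq:F}
F(s,H)=H\max\Big\{\Big(1+\tfrac12\ln^+\frac Hs\Big)^{-2},\ \Big(1+\ln\frac H{K\eps}\Big)^{-1}\Big\}.
\end{equation}
Each agent divides its own time into \emph{rounds}, one for each pass through the following loop. All durations in the loop are measured on the agent's clock.

\medskip\hrule\smallskip
\centerline{\textbf{Protocol D} (agent $i$)}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\STATE \textbf{initialization:} set $w=0$ and poll at time $0$;
\LOOP
\STATE let $\hat z$ be the mean of the latest $d_i$ readings, and let $H=h(\theta_i)$;
\STATE set $s=\min\{H,\max\{\delta_i,|\hat z|/4,w\}\}$ and start a round of duration $F(s,H)$;
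\STATE if $s>\delta_i$, apply $u_i=\sign(\hat z)$ for the first $s$ units of the round; at all other times apply $u_i=0$;
\STATE meanwhile, poll every $F(s,H)/K$ units, the last time at the end of the round;
\STATE let $v$ be the largest difference between two readings of the same neighbor in this round, both endpoints included;
\STATE replace $w$ by $\max\{(1-\mu_i)w,\ \mu_i(v+s)\}$;
\ENDLOOP
\end{algorithmic}
\smallskip\hrule\medskip

The term $|\hat z|/4$ is the move of Protocol~A, and $w$ produces the echoes. The first term in~\eqref{eq:F} makes the round lengths summable when $s$ decays geometrically. The second term keeps the rounds from becoming too short.

Let the \emph{time cost} $T$ be the first time from which $x$ is constant and belongs to $\E$. Let the \emph{communication cost} $C$ be the largest number of polls made by an agent in $[0,T]$. The costs in~\cite{DF} are counted only until the first entrance into $\E$, so upper bounds on $T$ and $C$ apply to them too. Finally, put
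\[
S(t)=\int_0^t\frac{d\tau}{h(\tau)},\qquad\text{so that}\qquad h(t)=h_0e^{\eta S(t)}.
\]

\begin{theorem}[Practical consensus]\label{thm:main}
Let $G$ be connected and undirected, $h_0\ge K\eps$ and $0\le\eta\le1/12$. Consider Protocol~D with any initial condition and any clocks and quantizers as above. Consecutive polls of an agent are at least $\eps/2$ apart, and $x(t)$ comes to rest in finite time at a point of $\E$. Moreover,
\begin{align}
T&\le e^{\eta P}\Big(\frac{\bar W}2+Ph_0\Big),\label{eq:T}\\
C&\le Q\,S(\bar W/2)+P\ln\frac{h(\bar W/2)}\eps+\eta P^2,\label{eq:C}
\end{align}
where $P=c_0n^8$, $Q=c_0D^2\ln^2(2\dmax)$, and $c_0$ is an absolute constant.
\end{theorem}

\begin{proposition}[Time and communication costs]\label{prop:costs}
In the setting of Theorem~\ref{thm:main}, the following hold.

(a) If $\eps\le10^{-4}$, $\eta=0$ and $h_0=1/\ln(1/\eps)$, then
\[
T\le\frac{\bar W}2+\frac P{\ln(1/\eps)},\qquad C\le\Big(\frac{Q\bar W}2+P\Big)\ln\frac1\eps .
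\]

(b) If $0<\eta\le1/12$ and $h_0=K\eps$, then
\[
T\le e^{\eta P}\Big(\frac{\bar W}2+KP\eps\Big),\qquad
C\le\Big(\frac Q\eta+P\Big)\ln\Big(K+\frac{\bar W}\eps\Big)+\eta P^2 .
\]
\end{proposition}

In (b), any fixed $\eta$ gives the announced orders on every graph, although $e^{\eta P}$ grows very quickly with $n$. If an upper bound on $n$ is known, this factor can be brought as close to $1$ as desired, with all other constants polynomial in that bound.

No sharper analysis of Protocol~A could give such polling bounds. Take a path with three nodes and $\bar x=(-\bar W/2,0,\bar W/2)$. By symmetry the middle agent always measures zero disagreement. It therefore samples every $\eps/8$ time units under Protocol~A, and every $\eps/2$ under~\cite[Protocol~I]{SCP}. Reaching $\E$ takes time at least $\bar W/2-\eps$, so both protocols use $\Omega(\bar W/\eps)$ samples.

\subsection{Convergence analysis}

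The proof rests on four lemmas. The first brings the state near consensus at time $\bar W/2$. The next two show that it then settles quickly in spite of the echoes. The last one prevents the agents from polling quickly too early. We begin with some elementary facts.

\paragraph*{Rounds}
The function $F$ is continuous and nondecreasing in each variable, and $F(s,H)/H$ is nonincreasing in $H$. Since $(1+y/2)^2\le e^y$ for $y\ge0$,
\begin{gather}
\max\{K\eps,\min\{s,H\}\}\le F(s,H)\le H,\label{eq:F2}\\
F(\beta s,H)\le(1+\tfrac12\ln\beta)^2F(s,H)\le\beta F(s,H)\qquad(\beta\ge1).\label{eq:F3}
\end{gather}
By~\eqref{eq:F2}, each move fits in its round and polls are at least $\eps/2$ apart. Hence the solution exists for all times, is unique, and is piecewise affine.

From now on all times are absolute times. A round is an interval $r=[a,b)$ of length $|r|$, and its \emph{size} is the value of $s$. It is \emph{active} if $s>\delta_i$ and \emph{idle} if $s=\delta_i$. The move of an active round lasts between $s/2$ and $s$. For the $k$th round of a given agent, $s_k$ and $w_k$ are the values in line~4, and $v_k$ is the value in line~7. Since $v+s\le5H$, induction gives $w\le H$ in line~4. Thus
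\[
w_k\le s_k .
\]

Write $F_t(s)=F(s,h(t))$. A round of size $s$ starting at $a$ has $h(a)\le H\le2h(a)$, so $F_a(s)/2\le|r|\le2F_a(s)$. Also, $a\ge t-6h(t)$ implies $h(a)\ge h(t)/2$. Therefore
\begin{equation}\label{eq:len}
|r|\le2F_t(s)\le 2h(t)\quad\text{if }a\le t,\qquad\quad |r|\ge\tfrac14F_t(s)\quad\text{if }a\ge t-6h(t).
\end{equation}
Together with~\eqref{eq:F3}, this gives for every $\sigma>0$
\begin{equation}\label{eq:speed}
\min\{s,\sigma\}\le\frac{4\sigma|r|}{F_t(\sigma)}\qquad\text{if }a\ge t-6h(t).
\end{equation}
If $s<H$, then $|\hat z|\le4s$. Since $|\hat z-z_i(a)|\le\delta_i\le s$,
\begin{equation}\label{eq:unsat}
s<h(a)\quad\Longrightarrow\quad|z_i(a)|\le5s .
\end{equation}

\paragraph*{Hitting times}
Fix a node $o$, and let $\phi_i$ be the expected time for the simple random walk from $i$ to hit $o$. Then $\phi_o=0$, and $\phi_i=1+\frac1{d_i}\sum_{j\in\N_i}\phi_j$ for $i\ne o$. The commute time between two nodes equals $2|E|$ times their effective resistance~\cite{CRRST}, so $0\le\phi_i\le2|E|D\le n^3$. For $\lambda>0$, averaging over neighbors shows that
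\begin{equation}\label{eq:maxp}
i\ne o\ \text{ maximizes }\ x_i-\lambda\phi_i\quad\Longrightarrow\quad z_i\le-\lambda .
\end{equation}
Choosing $o$ with $x_o$ minimal and letting $\lambda$ decrease to $\|z\|_\infty$, we get
\begin{equation}\label{eq:Wz}
W(x)\le n^3\|z\|_\infty\le n^3\|Lx\|_\infty .
\end{equation}
Let $V=\frac12x^TLx=-\frac12\sum_i(x_i-\min_jx_j)d_iz_i$. From~\eqref{eq:Wz} and $\|z\|_\infty\le W(x)$,
\begin{equation}\label{eq:V}
0\le V\le\min\{n^2W(x)^2,\ n^5\|z\|_\infty^2\}.
\end{equation}

\begin{lemma}[Approach at full speed]\label{lem:approach}
At $t^*=\bar W/2$ we have $W(x(t^*))\le26n^3h(t^*)$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=13h(t^*)$. We claim that, for $t\le t^*$,
\begin{equation}\label{eq:full}
|z_i(t)|\ge\lambda\quad\Longrightarrow\quad u_i(t)=\sign(z_i(t)).
\end{equation}
The current round of $i$ began at most $2h(t)$ earlier, so $|\hat z-z_i(t)|\le5h(t)$. Thus $\hat z$ has the sign of $z_i(t)$, and $|\hat z|\ge8h(t)\ge4H$. It follows that $s=H=F(s,H)$, so the move fills the round. This proves~\eqref{eq:full}.

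Choose $o$ such that $x_o(t^*)$ is minimal, and let $U(t)=\max_i(x_i(t)-\lambda\phi_i)\ge x_o(t)$. By~\eqref{eq:maxp} and~\eqref{eq:full}, the piecewise affine function $U$ has slope $-1$ wherever $U>x_o$ in $[0,t^*]$. Since $\dot x_o\ge-1$, the difference $U-x_o$ is nonincreasing on $[0,t^*]$.

If this difference vanishes at $t^*$, then $W(x(t^*))\le n^3\lambda$ and we are done. Otherwise it is positive on all of $[0,t^*]$. Then $U(t^*)=U(0)-t^*$, and
\[
\max_ix_i(t^*)\le\max_i\bar x_i-t^*+n^3\lambda .
\]
The same argument applied to $-x$ either finishes the proof or gives $\min_ix_i(t^*)\ge\min_i\bar x_i+t^*-n^3\lambda$. Subtracting, $W(x(t^*))\le2n^3\lambda$.
\end{IEEEproof}

By Lemma~\ref{lem:approach} and~\eqref{eq:V}, the time
\begin{equation}\label{eq:t0}
t_0=\min\{t\ge0:V(t)\le676\,n^8h(t)^2\}
\end{equation}
exists and is at most $\bar W/2$.

\begin{lemma}[Dissipation]\label{lem:diss}
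Suppose that, for every agent, the round containing $t$ and the following round have size at most $\sigma$. Let $\Sigma(t)$ be the sum of $d_is^2$ over all agents $i$ and all their active rounds ending after $t$. Then
\[
\Sigma(t)\le c\,(V(t)+n^3\sigma^2).
\]
\end{lemma}
\begin{IEEEproof}
Let $\psi_i$ be $|u_i|$ times the size of the current round of $i$, and let $\Psi=\sum_id_i\psi_i$. On an active round, $s^2/2\le\int_r\psi_i\le s^2$. Call an active round an \emph{echo} if $s>|\hat z|/4$, in which case $s=w$. Let $\Psi^e$ be the part of $\Psi$ due to echoes.

During the move of an echo, $u_iz_i\ge-\delta_i-2s\ge-3s$. During any other move, $u_iz_i\ge4s-\delta_i-2s\ge s$. Hence, almost everywhere,
\begin{equation}\label{eq:Vdot}
\dot V=-\sum_id_iz_iu_i\le-\Psi+4\Psi^e .
\end{equation}

To bound $\Psi^e$, consider the $k$th round $r=[a,b)$ of agent $i$, and put
\[
X_k=\int_r\Big(\psi_i+\sum_{j\in\N_i}\psi_j\Big).
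\]
Let $j\in\N_i$. By~\eqref{eq:speed} and $|r|\le2F_a(s_k)$, the sizes $s'$ of the rounds of $j$ contained in $r$ satisfy $\sum\min\{s',s_k\}\le8s_k$. So those with $s'\le s_k$ move $j$ by at most $8s_k$ in total, and at most eight have $s'>s_k$. At most two further rounds of $j$ meet $r$.

For each of these at most ten remaining rounds $r'$, the distance $y$ covered by $j$ in $r\cap r'$ satisfies $y^2\le s'y=\int_{r\cap r'}\psi_j$. By the Cauchy--Schwarz inequality, $j$ travels at most $8s_k+\sqrt{10X_k}$ during $r$. Adding the motion of $i$ and the quantization errors,
\[
v_k+s_k\le12s_k+\sqrt{10X_k}\le\max\{24s_k,\sqrt{40X_k}\}.
\]
If $r$ is idle, then $24\mu_is_k<\delta_i$. If it is active, then $s_k^2\le2X_k$. Let $\tilde w_k=w_k$ when $w_k>\delta_i$, and $\tilde w_k=0$ otherwise. In both cases line~8 gives
\begin{equation}\label{eq:rec}
\tilde w_{k+1}^2\le(1-\mu_i)\tilde w_k^2+1152\,\mu_i^2X_k .
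\end{equation}

Fix $t'>t$, and consider the rounds of $i$ starting in $(t,t']$. The first has $\tilde w_k\le\sigma$, and all but the last are contained in $[t,t']$. Summing~\eqref{eq:rec} over all but the last, we find that these rounds satisfy
\[
d_i\sum_k\tilde w_k^2\le Bd_i^2\sigma^2+\frac{1152}B\int_t^{t'}\Big(\psi_i+\sum_{j\in\N_i}\psi_j\Big).
\]
We sum over $i$, use $\sum_j(1+d_j)\psi_j\le2\Psi$, and add at most $n^2\sigma^2$ for the rounds containing $t$. Since $2304/B\le1/8$,
\[
\int_t^{t'}\Psi^e\le2Bn^3\sigma^2+\frac18\int_t^{t'}\Psi .
\]
Now~\eqref{eq:Vdot} and $V(t')\ge0$ give $\int_t^{t'}\Psi\le2V(t)+16Bn^3\sigma^2$ for every $t'$. The lemma follows from $\Sigma(t)\le n^2\sigma^2+2\int_t^\infty\Psi$.
\end{IEEEproof}

\begin{lemma}[Settling]\label{lem:settle}
The time $T$ is finite, and $S(T)\le S(t_0)+cn^8$.
\end{lemma}
\begin{IEEEproof}
We measure sets of times by $dS=dt/h(t)$. Let
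\[
g(s)=F_{t_0}(s)/h(t_0)\le1,\qquad \J(t,\sigma)=[t,t+2F_t(\sigma)].
\]
For $t\ge t_0$ we have $F_t(s)/h(t)\le g(s)$, so $\J(t,\sigma)$ has measure at most $2g(\sigma)$. Likewise, the part after $t_0$ of a round of size $s$ has measure at most $2g(s)$. The times $t\ge t_0$ for which $\J(t,\sigma)$ meets that round therefore have measure at most $2g(\sigma)+2g(s)$. Consequently, given $t\ge t_0$ and a finite family $\mathcal R$ of rounds, there is $t'\ge t$ such that $\J(t',\sigma)$ meets no round of $\mathcal R$ and
\begin{equation}\label{eq:avoid}
S(t')-S(t)\le3\sum_{\mathcal R}\big(g(\sigma)+g(s)\big).
\end{equation}

Let $\sigma_m=2^{-m}h(t_0)$, and define $M\ge 8$ by $\eps\le\sigma_M<2\eps$. The rounds containing $t_0$ and their successors have size at most $3h(t_0)$. So Lemma~\ref{lem:diss} gives $\Sigma(t_0)\le cn^8\sigma_0^2$. We construct $t_0\le t_1\le\dots\le t_M$ such that
\begin{equation}\label{eq:halve}
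S(t_m)-S(t_{m-1})\le cn^8g(\sigma_m),\qquad\Sigma(t_m)\le cn^5\sigma_m^2\qquad(1\le m\le M).
\end{equation}

Given $t_{m-1}$, let $\mathcal R$ consist of the rounds ending after $t_{m-1}$ with size $s>\sigma_m$. They are active, so $\sum_{\mathcal R}(s/\sigma_m)^2\le cn^8$. By~\eqref{eq:F3}, each satisfies $g(\sigma_m)+g(s)\le2(s/\sigma_m)^2g(\sigma_m)$. Thus~\eqref{eq:avoid} provides $t_m$ which satisfies the first inequality in~\eqref{eq:halve}, and such that all rounds meeting $\J=\J(t_m,\sigma_m)$ have size at most $\sigma_m$.

By~\eqref{eq:len}, the successor of each round containing $t_m$ starts in $\J$. At its start, $|z_i|\le5\sigma_m$ by~\eqref{eq:unsat}. During $\J$, each agent travels at most $8\sigma_m$ in rounds contained in $\J$, by~\eqref{eq:speed}, and at most $2\sigma_m$ in other rounds. Hence $\|z(t_m)\|_\infty\le25\sigma_m$ and $V(t_m)\le625n^5\sigma_m^2$. Lemma~\ref{lem:diss} gives the second inequality in~\eqref{eq:halve}, with a constant which does not depend on the previous steps.

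Since $M\le8+\log_2(h(t_0)/(K\eps))$, definition~\eqref{eq:F} yields
\[
\sum_{m=1}^Mg(\sigma_m)\le\sum_{m\ge1}\Big(1+\frac m2\ln2\Big)^{-2}+\frac M{1+\ln(h(t_0)/(K\eps))}\le c .
\]
Therefore $S(t_M)\le S(t_0)+cn^8$.

Every active round has $d_is^2>\eps^2/(36n)$, so at most $cn^6$ active rounds end after $t_M$. By~\eqref{eq:avoid}, there is $t'\ge t_M$ with $S(t')\le S(t_M)+cn^6$ such that no active round meets $\J(t',\eps)$. By~\eqref{eq:len}, each agent starts an idle round in this interval.

Suppose that some later round is active, and take an earliest one. The preceding round of the same agent started no earlier than $t'$ and was idle, and $x$ was constant during it. So $\hat z$ is unchanged, $v=0$, and the updated $w$ is at most $\delta_i$. The new round is then idle, a contradiction. Thus $x$ is constant from $t'$ on. By~\eqref{eq:unsat} it satisfies $d_i|z_i|\le5d_i\delta_i<\eps$ for all $i$, and so $T\le t'$.
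\end{IEEEproof}

\begin{lemma}[Propagation of echoes]\label{lem:echo}
Let $t\ge4h(t)$ and $\eps\le\sigma\le h(t)$. Suppose that agent $i$ starts at time $t$ a round of size less than $\mu_i^2\sigma/2$. Then each $j\in\N_i$ starts a round of size less than $\sigma$ in $[t-3h(t),t]$.
\end{lemma}
\begin{IEEEproof}
Write $f=F_t$ and $\mu=\mu_i$. Let the round of $j$ containing $t-f(\sigma)$ start at $a$ and have size $s$. By~\eqref{eq:len}, $a\ge t-3h(t)$. We assume $s\ge\sigma$ and derive a contradiction.

This round is active, and $f(\sigma)\le t-a\le3f(s)=3f(\min\{s,h(t)\})$. Let $\xi$ be the largest number in $[\sigma,\min\{s,h(t)\}]$ with $f(\xi)\le t-a$, and put $\ell=f(\xi)$. By continuity of $f$ and~\eqref{eq:F2},
\[
\xi\le\ell\le t-a\le3\ell .
\]
The round lasts at least $\ell/4$, and its move lasts at least $\xi/2$. Hence
\begin{equation}\label{eq:disp}
|x_j(\tau)-x_j(a)|\ge\xi/8\qquad\forall\tau\in[a+\ell/8,\,a+\ell/4].
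\end{equation}

We have $a-\ell\ge t-4h(t)\ge0$. Every round meeting $[a-\ell,t]$ starts in $[t-6h(t),t]$, so~\eqref{eq:len} and~\eqref{eq:speed} apply to it. Let $k_0$ index the round of $i$ containing $a-\ell$, and $k_1$ the one starting at $t$. Put
\[
Y=\sum_{k=k_0}^{k_1-1}(v_k+3s_k).
\]
The values of $x_j$ at two polls of round $k$ differ by at most $v_k+2\delta_i+s_k\le v_k+3s_k$. Consecutive rounds share a poll. Thus the values of $x_j$ at any two polls of $i$ in $[a-\ell,t]$ differ by at most $Y$.

\emph{Step 1: $Y\ge\gamma\xi$, where $\gamma=1/128$.}
This is clear if some $s_k$ in the sum is at least $\xi$. Otherwise, consecutive polls in these rounds are at most $2\ell/K=\gamma\ell$ apart. Choose polls
\[
p_2\in[a-\gamma\ell,a],\qquad p_1\in[p_2-2\gamma\ell,\,p_2-\gamma\ell],\qquad p_3\in[a+\ell/8,\,a+\ell/4].
\]
If $[p_1,p_2]$ lies within one move of $j$, then $Y\ge\gamma\ell\ge\gamma\xi$. If not, each move of $j$ meeting $(p_2,a)$ starts after $p_1$, so its round is contained in $[p_1,a]$. This interval has length at most $3\gamma\ell$. By~\eqref{eq:speed}, the sizes $s'$ of those rounds satisfy $\sum\min\{s',\xi\}\le12\gamma\xi<\xi$. Each minimum therefore equals $s'$, and $|x_j(a)-x_j(p_2)|\le12\gamma\xi$. By~\eqref{eq:disp},
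\[
Y\ge|x_j(p_3)-x_j(p_2)|\ge\xi/8-12\gamma\xi\ge\gamma\xi .
\]

\emph{Step 2: $w_{k^*}>\mu^2\xi$ for some $k^*$ with $k_0<k^*\le k_1$.}
By line~8 and Step~1,
\begin{equation}\label{eq:sumw}
\sum_{k_0<k\le k_1}w_k\ge\frac{\mu Y}3\ge\frac{\mu\xi}{384}.
\end{equation}
Let $\chi=(1+\ln(1/\mu))^2$. Since $\mu\le2^{-21}$, we have $\mu\chi<1/8000$. By~\eqref{eq:F3}, $f(\mu^2\xi)\ge\ell/\chi$. The rounds with $k_0<k<k_1$ lie in $[a-\ell,t]$, so their total length is at most $4\ell$.

Suppose that every term in~\eqref{eq:sumw} is at most $\mu^2\xi$. Then $w_k\le\min\{s_k,\mu^2\xi\}$, and~\eqref{eq:speed} bounds the sum by
\[
(16\chi+1)\mu^2\xi<\frac{17\mu\xi}{8000}<\frac{\mu\xi}{384},
\]
contrary to~\eqref{eq:sumw}.

\emph{Step 3: the echo lasts beyond $t$.}
Let $N=1/(2\mu)$, which is an integer. Since $(1-\mu)^N\ge1/2$,
\[
s_k\ge w_k>\mu^2\xi/2\ge\mu^2\sigma/2\qquad\text{for }k^*\le k\le k^*+N .
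\]
The hypothesis on $s_{k_1}$ forces $k_1>k^*+N$, so all these rounds lie in $[a-\ell,t]$. Each has length at least $f(\mu^2\xi/2)/4\ge\ell/(8\chi)$. Their total length is then at least $\ell/(16\mu\chi)>4\ell$, which is impossible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The separation of polls was noted after~\eqref{eq:F3}. Lemma~\ref{lem:settle} gives finite-time convergence. For $c_0$ large enough it also gives
\begin{equation}\label{eq:ST}
S(T)\le S(\bar W/2)+P .
\end{equation}
Integrating $dt/dS=h_0+\eta t$, we obtain $T\le e^{\eta P}\bar W/2+h_0\int_0^Pe^{\eta y}dy$, which implies~\eqref{eq:T}.

To count the polls, let $A=4B^2\dmax^2$. We claim that a round of size $s$ which starts at a time $t<t_0$ with $S(t)\ge8D$ satisfies
\begin{equation}\label{eq:long}
F_t(s)\ge\frac{h(t)}{(1+D\ln A)^2}.
\end{equation}
Put $\sigma_0=A^{-D}h(t)$. If $s\ge\sigma_0$, the claim follows from the first term in~\eqref{eq:F}. If $\sigma_0<\eps$, it follows from the second. It remains to exclude the case $s<\sigma_0$ and $\sigma_0\ge\eps$.

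In that case let $\sigma_m=(A/2)^m\sigma_0$, so that $\eps\le\sigma_m\le2^{-m}h(t)$ for $m\le D$. We show by induction that every agent at distance $m$ from the given one starts a round of size less than $\sigma_m$ at a time $\tau\le t$ with
\[
t-\tau\le3mh(t),\qquad h(\tau)\ge2^{-m}h(t),\qquad S(\tau)\ge S(t)-6m .
\]
This holds for $m=0$. Suppose that it holds for some $m<D$. Then $S(\tau)\ge8$. This implies $\tau\ge4h(\tau)$, since otherwise $h_0\ge h(\tau)/2$ and $S(\tau)\le\tau/h_0<8$. Also $\sigma_{m+1}\le h(\tau)$, and $\sigma_m\le\mu_i^2\sigma_{m+1}/2$ for every $i$. So Lemma~\ref{lem:echo} applies at $\tau$ with $\sigma=\sigma_{m+1}$. Going back by at most $3h(\tau)$ at most halves $h$, and lowers $S$ by at most $6$. This completes the induction.

By~\eqref{eq:unsat} and $|\dot z_i|\le2$, we obtain $\|z(t)\|_\infty\le(5+6D)h(t)$. Then~\eqref{eq:V} gives $V(t)\le121n^7h(t)^2$, contrary to $t<t_0$. This proves~\eqref{eq:long}.

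A round starting at $t$ lasts at least $F_t(s)/2$, and $h\le\frac76h(t)$ during it. So it increases $S$ by at least $F_t(s)/(3h(t))$. By~\eqref{eq:long}, an agent starts at most
\[
1+3(1+D\ln A)^2S(\bar W/2)
\]
rounds at times $t<t_0$ with $S(t)\ge8D$.

The rest of $[0,T]$ is covered by two intervals, on which $S$ increases by at most $8D$ and, by Lemma~\ref{lem:settle}, by at most $cn^8$. For $t\le T$, the second term in~\eqref{eq:F} and~\eqref{eq:ST} give
\[
\frac{h(t)}{F_t(s)}\le\ln\frac{h(T)}\eps\le\ln\frac{h(\bar W/2)}\eps+\eta P .
\]
Hence an agent starts at most $cn^8\big(\ln(h(\bar W/2)/\eps)+\eta P\big)$ rounds in these two intervals. Besides the initial poll, each round costs $K$ polls, and $\ln A\le c\ln(2\dmax)$. This proves~\eqref{eq:C} for $c_0$ large enough.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:costs}]
In (a) we have $K\eps\le h_0\le1$ and $S(\bar W/2)=\frac{\bar W}2\ln\frac1\eps$. In (b) we have $h(\bar W/2)/\eps\le K+\bar W/\eps$ and $S(\bar W/2)=\eta^{-1}\ln(h(\bar W/2)/h_0)$. Substitute in~\eqref{eq:T} and~\eqref{eq:C}.
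\end{IEEEproof}

\section{Optimality}\label{sec:lower}

In this section we compare Protocol~D with a much larger class. Fix $G$ and $\rho\in(0,1]$, and let $\kappa=1+2/\rho$. Measurements are exact. All agents share one clock, whose unknown rate is piecewise constant with values in $\{1,1+\rho\}$. This is a special case of the model of Section~\ref{sec:model}.

A \emph{protocol} is now any deterministic rule which specifies the controls $u_i\in[-1,1]$ and the polls as functions of the clock reading and of the results of earlier polls. It makes finitely many polls in bounded intervals. It may be centralized, and it may know $G$ and $\bar x$. We call it \emph{correct} if
\[
T'=\inf\{t\ge0:x(\tau)\in\E\ \ \forall\tau\ge t\}
\]
is finite for every initial condition and every such clock. Protocol~D is correct, with $T'\le T$, and has at most $nC$ polling instants in $[0,T']$.

\subsection{Arbitrary protocols}

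\begin{proposition}[Lower bounds on the costs]\label{prop:lower}
Consider a correct protocol and an initial condition with $\bar W>0$. For every clock, $T'\ge(\bar W-n^3\eps)/2$. For some clock, the interval $(0,T']$ contains at least $\lfloor\log_\kappa(\bar W/(n^3\eps))\rfloor$ polling instants.
\end{proposition}
\begin{IEEEproof}
The spread decreases at rate at most $2$, and by~\eqref{eq:Wz} it is less than $n^3\eps$ on $\E$. This gives the first bound.

Suppose that the clock has been fixed up to a time $t$ at which $\|Lx(t)\|_\infty\ge\kappa\eps$. Let $\Delta(\tau)$ be the integral of the planned control over the next $\tau$ clock units, for $\tau$ up to the next planned poll. If the rate is held at $R$, the state after $\tau$ clock units is $y_R(\tau)=x(t)+\Delta(\tau)/R$. Since
\[
\rho\,x(t)=(1+\rho)y_{1+\rho}(\tau)-y_1(\tau),
\]
for each $\tau$ one of the two rates gives $\|Ly_R(\tau)\|_\infty\ge\|Lx(t)\|_\infty/\kappa\ge\eps$.

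If no further poll were planned, one rate would leave the state outside $\E$ at arbitrarily large times, contradicting correctness. So there is a next poll, and we can choose the rate so that $\|Lx\|_\infty\ge\|Lx(t)\|_\infty/\kappa$ when it occurs. The state is then outside $\E$, so this poll is no later than $T'$.

Iterating and using~\eqref{eq:Wz}, we see that a clock given on any interval $[0,t]$, with $W(x(t))>0$, can be continued so that
\begin{equation}\label{eq:force}
\#\{\text{polling instants in }(t,T']\}\ge\Big\lfloor\log_\kappa\frac{W(x(t))}{n^3\eps}\Big\rfloor .
\end{equation}
Take $t=0$.
\end{IEEEproof}

\subsection{Fixed polling schedules}

A protocol has a \emph{fixed schedule} if the set of clock readings at which polls occur depends only on $G$ and $\eps$. Periodic sampling, with possibly different periods for different agents, is an example.

\begin{proposition}[Necessity of adaptive polling]\label{prop:fixed}
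For each $\eps>0$, consider a correct protocol with a fixed schedule. Let $C'$ be its number of polling instants in $[0,T']$ when the clock is exact.

(a) Suppose that $T'\le\bar W/2+o(1)$ as $\eps\to0$, for each initial condition and uniformly over clocks. Then $C'/\ln(1/\eps)\to\infty$ for each initial condition with $\bar W>0$.

(b) Suppose that $T'\le\alpha(\bar W+\eps)$ for all $\eps$, initial conditions and clocks, where $\alpha\ge1$ is a constant. Then $C'=\Omega(\ln^2(\bar W/\eps))$ as $\bar W/\eps\to\infty$.
\end{proposition}
\begin{IEEEproof}
The schedule must contain the readings forced by~\eqref{eq:force} for every initial condition.

(a) Fix $m$ and spreads $0<W_1<\dots<W_m<\bar W$. Choose $\zeta>0$ such that the intervals $[W_l/2-\zeta,\,W_l/2+3\zeta]$ are disjoint and contained in $(0,\bar W/2)$. Start from a state of spread $W_l$, and run the exact clock until time $W_l/2-\zeta$. The spread is then at least $2\zeta$.

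For small $\eps$, every continuation has $T'\le W_l/2+\zeta$, so the reading at $T'$ is at most $W_l/2+3\zeta$. By~\eqref{eq:force}, each of the $m$ intervals contains at least $\lfloor\log_\kappa(2\zeta/(n^3\eps))\rfloor$ scheduled readings. In the run from $\bar x$ with the exact clock, all of them precede $T'$ for small $\eps$, by Proposition~\ref{prop:lower}. Hence $\liminf C'/\ln(1/\eps)\ge m/\ln\kappa$, and $m$ is arbitrary.

(b) Let $W_l=\bar W/(16\alpha)^l$, and consider those $l\ge1$ with $W_l\ge\sqrt{\bar W\eps}\ge\eps$. There are $\Omega(\ln(\bar W/\eps))$ of them. Start from a state of spread $W_l$, and run the exact clock until time $W_l/4$. The spread is then at least $W_l/2$.

For every continuation, the reading at $T'$ is at most $4\alpha W_l=W_{l-1}/4$. By~\eqref{eq:force}, the interval $(W_l/4,\,W_{l-1}/4]$ contains $\Omega(\ln(\bar W/\eps))$ scheduled readings. These intervals are disjoint and lie in $[0,\bar W/4]$. For large $\bar W/\eps$, the run from $\bar x$ has $T'\ge\bar W/4$, and the claim follows.
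\end{IEEEproof}

\section{Conclusions}

On a fixed connected undirected graph, ternary controls and polled relative measurements suffice to reach practical consensus in asymptotically minimal time with logarithmically many polls. When the clocks may drift, this order is optimal among correct deterministic protocols, and fixed schedules cannot attain both bounds.

The improvement concerns the dependence on the accuracy and on the initial spread. The constants $K$ and $B$ and the power $n^8$ were chosen to keep the proofs short, and we claim no numerical advantage at moderate accuracy. Compared with Protocol~A, an agent stores a few numbers per neighbor and may switch its control off between polls. Its echoes may also take it outside the interval spanned by the initial states.

Three questions remain open. The first is the best dependence on the graph, and in particular whether the factor $e^{\eta P}$ in Proposition~\ref{prop:costs}(b) can be avoided without knowing $n$. The second is the optimal number of polls with exact clocks, where our lower bound does not apply. The third is the extension to delays and to directed graphs.

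\end{document}
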